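# The Communication Cost of Approximating the Value of a Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits two players must exchange to approximate the value of a zero-sum game when the $n\times m$ loss matrix is public, but each player alone knows which of its own strategies are available. By running the weighted majority algorithm on the game and its dual together, we obtain a deterministic protocol with error $\epsilon$ that uses $O(\log n\log m/\epsilon^2)$ bits. We then construct 0/1 matrices on which even randomized protocols need this many bits, up to a constant factor. The construction requires that $\epsilon$ be below a small constant, that $1/\epsilon$ be polylogarithmic in the larger dimension, and that this dimension be at most exponential in a small power of the other. For large square games and $\epsilon$ down to $n^{-1/10}$, we prove the bound $(\log n/\epsilon)^{2-\delta}$ for every $\delta>0$. We deduce lower bounds for repeated play, best-response algorithms and boosting.

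## 1 INTRODUCTION

This paper concerns a quantity that on-line prediction and boosting have in common. Freund and Schapire [10] derived both from one game-playing algorithm, called LW after Littlestone and Warmuth [19]. Consider the game between a set $\mathcal H$ of hypotheses and a set $X$ of instances. Used as an on-line predictor, LW solves this game to accuracy $\epsilon$ in $O(\log|\mathcal H|/\epsilon^2)$ rounds, each of which names an instance. Used as a booster on the dual game, it takes $O(\log|X|/\epsilon^2)$ rounds, each of which names a hypothesis. The numbers of rounds can be very different, yet the record of either run has length

$$O\!\left(\frac{\log|\mathcal H|\,\log|X|}{\epsilon^2}\right).$$

We show that, for a range of parameters, this cost cannot be avoided. The two players may know the whole matrix, cooperate, share random bits and send whatever messages they like. They need not produce strategies. Each holds a private set of available moves, and they need only decide whether the resulting game has value at most $1/2-\epsilon$ or at least $1/2+\epsilon$.

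For large $n\times n$ games and $\epsilon\le 2^{-11}$, we find that the worst-case number of bits is:

- $\Theta((\log n/\epsilon)^2)$ for randomized protocols, if $1/\epsilon$ is at most a fixed power of $\log n$;
- $(\log n/\epsilon)^{2-o(1)}$ for randomized protocols, if $\epsilon\ge n^{-1/10}$;
- $\Theta((\log n/\epsilon)^2)$ for deterministic protocols, if $\epsilon\ge n^{-c}$ for a small constant $c>0$.

The first of these is the main result. Its proof uses a locally decodable code to build the hard game.

The paper is arranged as follows. We first describe the model, give the protocol and treat the deterministic case. We next prove the two lower bounds for randomized protocols. Finally, we draw the consequences for repeated play and boosting.

## 2 GAMES WITH PRIVATE MENUS

Let $\mathbf M$ be an $n\times m$ matrix with entries in $[0,1]$, where $n,m\ge2$. The row player, or *learner*, wants the loss $\mathbf M(i,j)$ to be small. The column player, or *environment*, wants it to be large. For distributions $P$ over rows and $Q$ over columns we write $\mathbf M(P,Q)=P^{\mathsf T}\mathbf MQ$, and similarly $\mathbf M(P,j)$ and $\mathbf M(i,Q)$. Logarithms written $\log$ are to base 2.

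### 2.1 THE MODEL

Both players know $\mathbf M$. The learner privately holds a nonempty set $A$ of rows, and the environment privately holds a nonempty set $B$ of columns. We call these sets *menus*. The value of the game is

$$v(A,B)=\min_{P\text{ on }A}\ \max_{Q\text{ on }B}\ \mathbf M(P,Q).$$

The players exchange bits according to a protocol, which may depend on $\mathbf M$, until both know the answer. Computation is free, and the *cost* is the largest number of bits ever sent. A randomized protocol may use shared random bits and must be correct with probability at least $2/3$ on every input.

In the *$\epsilon$-gap problem*, the players are promised that $|v(A,B)-1/2|\ge\epsilon$ and must find on which side of $1/2$ the value lies. Let $D(n,m,\epsilon)$ and $R(n,m,\epsilon)$ be its deterministic and randomized costs, maximized over $n\times m$ matrices with entries in $\{0,1\}$.

The dual game $\mathbf 1-\mathbf M^{\mathsf T}$, with the menus exchanged, has value $1-v(A,B)$. Hence $D$ and $R$ are symmetric in $n$ and $m$, and we may assume $n\le m$ in the lower bounds.

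The communication needed for learning and for linear programming has been studied by Kane et al. [16], Braverman et al. [6] and Vempala, Wang and Woodruff [22], among others. In their problems the examples or constraints are divided among the parties. Here one party has all the examples and the other has all the hypotheses.

### 2.2 PLAYING THE GAME AND ITS DUAL TOGETHER

We need one fact about LW [10, Corollary 2]. Suppose that it is tuned for $T$ rounds and is given $T$ loss vectors in $[0,1]^n$, each of which may depend on its current distribution. Then its average loss exceeds that of any fixed distribution by at most

$$\Delta_T=\sqrt{\frac{2\ln n}{T}}+\frac{\ln n}{T}.\tag{1}$$

If the learner ran LW on its own menu, the environment would not know the distributions to which it should respond. We therefore run two public copies of LW, one over all rows and one over all columns. When a player has no good response, that fact itself supplies a loss vector. The protocol appears in Fig. 1.

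> **Input:** threshold $\theta$ and tolerance $\alpha\in(0,1)$.
>
> Start a row copy of LW tuned for $T_1=\lceil 8\ln n/\alpha^2\rceil$ rounds and a column copy tuned for $T_2=\lceil 8\ln m/\alpha^2\rceil$ rounds. Let $P$ and $Q$ be their current distributions.
>
> Repeat:
>
> - If $\mathbf M(P,Q)\ge\theta$, the environment looks for $j\in B$ with $\mathbf M(P,j)\ge\theta-\alpha$.
>   - (a) If there is one, it sends $j$. The row copy receives the loss vector $\mathbf M(\cdot,j)$.
>   - (b) Otherwise it says so. The column copy receives $\mathbf M(P,\cdot)$.
> - Otherwise, the learner looks for $i\in A$ with $\mathbf M(i,Q)\le\theta+\alpha$.
>   - (c) If there is one, it sends $i$. The column copy receives $1-\mathbf M(i,\cdot)$.
>   - (d) Otherwise it says so. The row copy receives $1-\mathbf M(\cdot,Q)$.
>
> Once the row copy has received $T_1$ vectors, stop and announce "$v>\theta-2\alpha$."
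>
> Once the column copy has received $T_2$ vectors, stop and announce "$v<\theta+2\alpha$."

*Figure 1: Comparing $v=v(A,B)$ with a threshold.*

**Theorem 1** *For every $n\times m$ matrix with entries in $[0,1]$ and every $\epsilon\in(0,1)$, there is a deterministic protocol of cost $O(\log n\log m/\epsilon^2)$ that finds an interval of length at most $\epsilon$ containing $v(A,B)$.*

**Proof:** We first show that the announcement in Fig. 1 is always true. Suppose $v\le\theta-2\alpha$, and let $P^*$ be a minmax strategy on $A$. In case (a), $P$ loses at least $\theta-\alpha$, while $P^*$ loses at most $\theta-2\alpha$. In case (d), $P$ loses more than $1-\theta$, while $P^*$ loses less than $1-\theta-\alpha$. Thus the row copy falls behind $P^*$ by at least $\alpha$ on every vector it receives. Since $\Delta_{T_1}\le\alpha/2+\alpha^2/8<\alpha$, it cannot receive $T_1$ vectors.

Likewise, if $v\ge\theta+2\alpha$, then in cases (b) and (c) the column copy falls behind a maxmin strategy on $B$ by at least $\alpha$. So it cannot receive $T_2$ vectors.

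The cost of Fig. 1 is at most

$$T_1(1+\lceil\log m\rceil)+T_2(1+\lceil\log n\rceil)=O(\log n\log m/\alpha^2).$$

Now start from the interval $[0,1]$. Run Fig. 1 with $\theta$ the midpoint of the current interval and $\alpha$ one eighth of its length. The announcement shrinks the interval by a factor of $3/4$. Repeat until the length is at most $\epsilon$. The costs form a geometric series. ∎

When one player is promised a pure strategy that wins outright, Theorem 1 is essentially the theorem of Aho, Ullman and Yannakakis [2] that deterministic communication is at most of the order of the product of the two nondeterministic complexities. For general games, the algorithm of Grigoriadis and Khachiyan [12], in which both players sample their moves, gives a randomized protocol of cost $O(\log^2(nm)/\epsilon^2)$.

### 2.3 ENCODING A FUNCTION AS A GAME

Our three lower bounds share one step. We first build a game with far too many rows, and then discard most of them.

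Let $F:\{0,1\}^K\times\{0,1\}^K\to\{0,1\}$ be a function such that every $x$ has some $y$ with $F(x,y)=0$. Let $\mathbf G$ be a matrix with entries in $[-1,1]$, with rows indexed by $z\in\{-1,+1\}^N$, and with $m_0$ columns. We say that $\mathbf G$ *encodes $F$ with gap $\eta$ and density $\Lambda$* if there are menus $A(x)$ and $B(y)$ with the following properties.

- **(E1)** If $F(x,y)=1$, then some distribution $Q$ on $B(y)$ satisfies $\mathbf G(z,Q)\ge\eta$ for all $z\in A(x)$.
- **(E0)** If $F(x,y)=0$, then some distribution $P$ on $A(x)$ satisfies $\mathbf G(P,j)\le0$ for all $j\in B(y)$, and $P(z)\le\Lambda2^{-N}$ for all $z$.

For the rest of the paper, $\eta=16\epsilon$.

**Lemma 2** *Suppose that $\mathbf G$ encodes $F$ with gap $\eta\le1$ and density $\Lambda$, and that*

$$n\ge\frac{5000\,\Lambda^2(K+\log m_0)}{\eta^3},\qquad m\ge\frac{17m_0}{\eta}.\tag{2}$$

*Then $D(n,m,\epsilon)$ and $R(n,m,\epsilon)$ are at least the deterministic and randomized communication complexities of $F$, respectively.*

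The proof is a sampling argument of the kind used by Wyner [24]. It is given in the appendix.

We also use three standard facts.

1. Testing equality of $K$-bit strings has deterministic complexity at least $K$. Testing whether two subsets of $\{1,\dots,K\}$ intersect has randomized complexity $\Omega(K)$ [15, 21].
2. For every $t\ge1$ there is a binary linear code of length $8t$, dimension $t$ and minimum distance at least $2t$. This follows from the Gilbert–Varshamov bound. We write codewords as strings of signs.
3. If $s$ is a possible sum of $\ell$ independent uniform signs, then by the usual entropy estimate for binomial coefficients,

$$\Pr[\text{the sum equals }s]\ge\frac{e^{-s^2/\ell}}{\ell+1}.\tag{3}$$

### 2.4 DETERMINISTIC PROTOCOLS

**Theorem 3** *There is a constant $c>0$ such that, if $1/c\le n\le m\le2^{n^c}$ and $n^{-c}\le\epsilon\le2^{-11}$, then*

$$D(n,m,\epsilon)\ge c\,\frac{\log n\log m}{\epsilon^2}.$$

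**Proof:** We encode equality. Let $r=4\lceil\ln n/(128\eta^2)\rceil$, and let $f$ be the largest power of two not exceeding $\sqrt m$. For small $c$ we have $r\le f$. Fix $r$ points of the field with $f$ elements.

The columns are the $N=rf$ pairs consisting of one of these points and a field element, and $\mathbf G(z,j)=z_j$. Regard a string $x$ of $K=(r/2)\log f$ bits as a polynomial of degree less than $r/2$. Let $B(x)$ be its graph on the $r$ points, and put

$$A(x)=\Big\{z:\sum_{j\in B(x)}z_j\ge\eta r\Big\}.$$

If $x=y$, the uniform distribution on $B(y)$ gives (E1).

If $x\ne y$, the two graphs share fewer than $r/2$ columns. Choose $S\subseteq B(x)\setminus B(y)$ of size $r/2$. Let $s$ be the least even integer with $s\ge\eta r$. Since $\eta r\ge2$, we have $s\le2\eta r\le r/2$. Let $P$ be uniform on those $z$ whose sum is $s$ on $S$ and zero on $B(x)\setminus S$. These rows lie in $A(x)$, and every coordinate outside $S$ has mean zero. By Eq. (3), property (E0) holds with

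$$\Lambda=(r/2+1)^2e^{8\eta^2r}=O(r^2n^{1/4}).$$

The right sides in Eq. (2) are at most constant multiples of $n^{1/2+O(c)}$ and $m^{1/2}n^{O(c)}$. So Lemma 2 applies when $c$ is small. Finally, $K=\Omega(\log n\log m/\epsilon^2)$. ∎

Some restrictions on $m$ and $\epsilon$ are necessary, since the learner can always send its entire menu in $n$ bits.

## 3 RANDOMIZED PROTOCOLS

Equality is easy for randomized protocols, so the proof above says nothing about them. Moreover, randomization is known to beat $1/\epsilon^2$ on a closely related task. Gopalan et al. [11] showed that players holding fixed mixed strategies $P$ and $Q$ can estimate $\mathbf M(P,Q)$ with communication only linear in $1/\epsilon$. Our main theorem shows that no such saving is possible for the value.

**Theorem 4** *For every integer $k\ge1$ there is a constant $c>0$ such that, if $1/c\le n\le m\le2^{n^c}$ and $(\log m)^{-k}\le\epsilon\le2^{-11}$, then*

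$$R(n,m,\epsilon)\ge c\,\frac{\log n\log m}{\epsilon^2}.$$

The closest earlier bounds with a factor $1/\epsilon^2$ concern the production of a solution. Freund [9] bounded the number of weak hypotheses that a booster needs. Klein and Young [18] bounded the number of calls to an optimization oracle, by showing that near-optimal solutions must have large support. Ben Daniel [5] showed that a fixed list containing an approximate equilibrium of every $n\times n$ game must have length $\exp(\Omega(\log^2n/\epsilon^2))$. These arguments do not apply when the answer is a single bit and the messages are unrestricted.

For square games and constant $\epsilon$, Theorem 4 can be obtained, up to $\log\log n$ factors, from the result of Jayram, Kumar and Sivakumar [14] that the bound of [2] is nearly tight for randomized protocols. We know of no earlier bound for the gap problem that grows faster than linearly in $1/\epsilon$.

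### 3.1 IDEA FOR THE LOWER BOUND

The learner holds a set $x\subseteq\{1,\dots,K\}$ and the environment holds a set $y$. We want the value to be high exactly when the sets intersect. Think of a column as a claim that some element $u\in y$ also lies in $x$, and of a row as evidence against which the claim is checked.

A row has only $\log n$ bits. It can describe $\log n$ coordinates of $x$ exactly, which leads to a gap of about $(\log n)/K$. Alternatively, it can give a noisy copy of all $K$ coordinates, each with bias about $\sqrt{(\log n)/K}$. The second choice has the square root that we want.

The difficulty is that a menu cannot force the learner to randomize. If $u$ is the common element, a minmax strategy will simply choose a noisy copy that is wrong about $u$.

We therefore add the noise to an encoding of $x$ in which each coordinate can be read from many disjoint places, called *views*. A typical noisy copy then favors the truth about every coordinate at once, on average over its views. The learner knows $x$, so it can leave all atypical copies out of its menu. The row still does not reveal $x$, because one must know the contents of a view in order to check it. A column supplies a claim about these contents. It has room for a view of about $\log m$ bits, which accounts for the second logarithm.

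Checking a claimed piece of a codeword against a piece held by the other party goes back to the simultaneous-message protocol of Ambainis [3]. Aaronson and Wigderson [1] used low-degree encodings to certify answers to set disjointness. The decoding along lines used below is that of Beaver and Feigenbaum [4].

### 3.2 THE CODE

Throughout the proof, $c$ is small enough in terms of $k$, so that $n$ and $m$ are large. Set

$$d=4k+3,\qquad L^*=\frac{\ln n}{2^{17}\eta^2}.$$

Since $\eta\le2^{-7}$, we have $(\ln n)/8\le L^*\le(\log m)^{2k+1}$. Let $f=2^a$ be the largest power of two with $2f^{d-1}\le L^*$. Then $2d\le f\le\sqrt{\log m}$.

Let $\mathbb F$ be the field with $f$ elements. The number of lines through a point of $\mathbb F^d$ is $L=(f^d-1)/(f-1)$. It lies between $f^{d-1}$ and $2f^{d-1}$, so

$$2^{-d}L^*\le L\le L^*.\tag{4}$$

Let $b$ be the largest integer such that $q=8ab(f-1)$ is at most $\frac12\log m$. Since $f\le\sqrt{\log m}$, we have $b\ge1$, and hence $q\ge\frac14\log m$.

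Choose $I\subseteq\mathbb F$ of size $h=\lfloor f/(2d)\rfloor\ge f/(4d)$, and put $K=abh^d$. We encode $x\in\{0,1\}^K$ in three steps.

1. Regard $x$ as a function from $I^d$ to $\mathbb F^b$.
2. Extend each of its $b$ components to a polynomial on $\mathbb F^d$ of degree less than $h$ in each variable. The total degree is less than $f/2$.
3. Encode the $ab$ bits at each point of $\mathbb F^d$ with a binary code of length $8ab$ and distance at least $2ab$.

The result is a string $C(x)$ of $N=8abf^d$ signs. Since $qL=8ab(f^d-1)$, we have $qL\le N\le2qL$. Therefore

$$\frac{qL}{8(4d)^d}\le K\le(\log m)^{2k+2}.\tag{5}$$

In particular, $K=\Omega(\log n\log m/\epsilon^2)$, with a constant depending only on $k$.

Each coordinate $u$ of $x$ is stored at a point of $I^d$. For each line through that point, the $q$ positions of the codeword belonging to the other $f-1$ points of the line form a *view* of $u$. Thus $u$ has $L$ views, and they are pairwise disjoint.

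Suppose that $x$ and $x'$ differ at $u$. On any line through the point storing $u$, some component gives two distinct univariate polynomials of degree less than $f/2$. They differ at $f/2$ or more of the other $f-1$ points. Each such point contributes at least $2ab$ differing signs. Hence

$$C(x)\text{ and }C(x')\text{ differ in at least }q/8\text{ positions of every view of }u.\tag{6}$$

### 3.3 THE GAME

Let $\mu=128\eta/\sqrt q$, so that $\mu\le1/\sqrt q$. Let $\phi(s)$ be $s/(8\sqrt q)$ truncated to $[-\frac12,\frac12]$.

Consider a sum of $q$ independent signs, of which $i$ have mean $-\mu$ and the others have mean $\mu$. Let $\alpha_i$ be the expectation of $\phi$ of this sum. Since $\phi$ is odd and nondecreasing, $0\le\alpha_0\le\frac12$.

The rows of $\mathbf G$ are the strings $z\in\{-1,+1\}^N$. There is one all-zero column. Every other column is a triple $(u,S,w)$, where $S$ is a view of $u$ and $w$ is the restriction to $S$ of $C(x')$ for some set $x'$ containing $u$. The entries are

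$$\mathbf G\big(z,(u,S,w)\big)=\phi\Big(\sum_{p\in S}z_pw_p\Big)-\alpha_0+2\eta.$$

They lie in $[-1,1]$.

The menu $B(y)$ consists of the zero column and all triples with $u\in y$. For $u\in x$, let $Q_{x,u}$ be the uniform distribution on the $L$ columns $(u,S,C(x)|_S)$, as $S$ ranges over the views of $u$. The learner's menu is

$$A(x)=\{z:\ \mathbf G(z,Q_{x,u})\ge\eta\ \text{ for every }u\in x\}.$$

It depends on $x$ alone.

### 3.4 ANALYSIS

We now prove Theorem 4 by showing that $\mathbf G$ encodes set intersection.

Property (E1) is immediate. If $u\in x\cap y$, then $Q_{x,u}$ is supported on $B(y)$, and it obtains at least $\eta$ against every row of $A(x)$.

For (E0), suppose that $x$ and $y$ are disjoint. Let $\tilde P$ be the distribution under which the coordinates $z_p$ are independent with means $\mu C(x)_p$. We show that $\tilde P$ defeats every triple in $B(y)$, and then that almost all of its mass lies in $A(x)$.

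**False claims lose.** Changing the mean of one sign from $\mu$ to $-\mu$ lowers its probability of being $+1$ by $\mu$. Thus

$$\alpha_i-\alpha_{i+1}=\mu\,\mathbb E\,[\phi(s+1)-\phi(s-1)],$$

where $s$ is the sum of the other $q-1$ signs. This sum has variance at most $q$, and its mean is at most $\mu q\le\sqrt q$ in absolute value. By Chebyshev's inequality, $|s|\le3\sqrt q$ with probability at least $3/4$. In that case the bracket equals $1/(4\sqrt q)$, and it is never negative. So

$$\alpha_i-\alpha_{i+1}\ge\frac{3\mu}{16\sqrt q}=\frac{24\eta}{q}.$$

It follows that $\alpha_i\le\alpha_0-3\eta$ whenever $i\ge q/8$.

Every triple $(u,S,w)$ in $B(y)$ has $u\notin x$. By Eq. (6), at least $q/8$ of the independent signs $z_pw_p$ have mean $-\mu$ under $\tilde P$. The others have mean $\mu$. Hence

$$\mathbf G\big(\tilde P,(u,S,w)\big)\le-\eta.\tag{7}$$

**Most rows are in the menu.** Fix $u\in x$ and draw $z$ from $\tilde P$. The views of $u$ are disjoint, so $\mathbf G(z,Q_{x,u})$ is an average of $L$ independent variables. Each has mean $2\eta$ and lies in an interval of length one. By Hoeffding's inequality, a union bound over $u$, and Eq. (4),

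$$\Pr[z\notin A(x)]\le Ke^{-2L\eta^2}\le K\,n^{-2^{-d-16}}\le\frac\eta2.$$

The last step holds for small $c$, because $2K/\eta\le(\log m)^{3k+2}\le n^{(3k+2)c}$.

**Most rows have small density.** Let

$$W(z)=2^N\tilde P(z)=\prod_p\big(1+\mu C(x)_pz_p\big).$$

Its mean under $\tilde P$ is $(1+\mu^2)^N$. This is at most $n^{1/4}$, since

$$\mu^2N\le2^{15}\eta^2L\le\tfrac14\ln n.$$

By Markov's inequality, $W(z)>2n^{1/4}/\eta$ with probability at most $\eta/2$.

Now let $P$ be $\tilde P$ conditioned on the event that $z\in A(x)$ and $W(z)\le2n^{1/4}/\eta$. The discarded rows have total probability at most $\eta$, and all entries are at least $-1$. So Eq. (7) gives $\mathbf G(P,j)\le0$ for every triple $j\in B(y)$. The same is true of the zero column. Thus (E0) holds with $\Lambda=4n^{1/4}/\eta$.

It remains to check Eq. (2). The number of columns is

$$m_0\le1+KL2^q\le\sqrt m\,(\log m)^{O(k)},$$

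so $17m_0/\eta\le m$. The number of rows required is at most $\sqrt n\,(\log m)^{O(k)}\le n^{1/2+O(kc)}$, which is at most $n$ for small $c$. Lemma 2 gives $R(n,m,\epsilon)=\Omega(K)$, and Eq. (5) completes the proof of Theorem 4. ∎

### 3.5 HIGHER ACCURACY

When $1/\epsilon$ exceeds every power of $\log m$, the number of variables $d$ must grow, and the code above loses too much in rate. A different game retains the exponent 2. Its columns express local inequalities that hold for all codewords, as in the linear programming decoder of Feldman, Wainwright and Karger [8]. We chain the inequalities along the axes of a tensor code, as in Meir's version of the sum-check protocol [20].

**Theorem 5** *If $\epsilon$ is sufficiently small and $n,m\ge\epsilon^{-10}$, then*

$$R(n,m,\epsilon)=\Omega\big(\epsilon^{-2+15/\log\log(1/\epsilon)}\big).$$

**Proof:** We choose the parameters afresh. Let $q$ be the largest power of four not exceeding $\log(1/\epsilon)$. Let $d$ be the largest integer with $(16q)^d\le(80\epsilon)^{-2}$. For small $\epsilon$, we have $q\ge16$ and $d\ge1$.

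Take a binary linear *base code* of length $q$, dimension $q/8$ and distance at least $q/4$. Its $d$-th tensor power consists of the arrays on $\{1,\dots,q\}^d$ whose restriction to each axis-parallel line is a base codeword. It has length $N=q^d$ and dimension $K=(q/8)^d$. So there are positions $p_1,\dots,p_K$ at which a codeword can be prescribed freely. Let $C(x)$ be the codeword that is $+1$ at $p_u$ exactly when $u\in x$.

Put $\mu=1/\sqrt N$. For a row $z$, a position $p$ and a sign $\sigma$, define

$$g(p,\sigma)=\mu-\sigma z_p.$$

There are two kinds of columns.

- For each axis-parallel line $\ell$, base codeword $w$ on $\ell$, and position $p\in\ell$, there is a *check column* with entries
$$\frac1{10}\Big(g(p,w_p)-\frac4q\sum_{p'\in\ell}g(p',w_{p'})\Big).$$
- For each $u$, there is a *claim column* with entries $\frac1{10}\big(2\mu-g(p_u,+1)\big)$.

Since $|g|\le2$, all entries lie in $[-1,1]$. The menu $B(y)$ consists of all check columns and the claim columns for $u\in y$. The learner's menu is

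$$A(x)=\Big\{z:\ \sum_pz_pC(x)_p=\sqrt N\Big\}.$$

It is nonempty because $N$ and $\sqrt N$ are even integers.

To verify (E0), let $P$ be uniform on $A(x)$. By Eq. (3), we may take $\Lambda=e(N+1)$. By symmetry, $z_p$ has mean $\mu C(x)_p$. So $g(p,\sigma)$ has mean zero if $\sigma=C(x)_p$, and mean $2\mu$ otherwise.

A claim column with $u\notin x$ therefore has mean zero. So does a check column with $w=C(x)|_\ell$. In every other check column, $w$ differs from $C(x)|_\ell$ in at least a quarter of the positions. Its mean is at most $\frac1{10}(2\mu-2\mu)=0$.

To verify (E1), let $u\in x\cap y$ and $z\in A(x)$. For $0\le t\le d$, let $V_t$ be the set of positions that agree with $p_u$ in coordinates $t+1,\dots,d$. Let $E_t$ be the average of $g(p,C(x)_p)$ over $p\in V_t$. Then $E_0=g(p_u,+1)$, and $E_d=0$ by the definition of $A(x)$.

For $1\le t\le d$, define a distribution $Q_t$ on check columns. Choose $p$ uniformly from $V_{t-1}$, let $\ell$ be the line through $p$ in direction $t$, and let $w=C(x)|_\ell$. Then

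$$\mathbf G(z,Q_t)=\frac{E_{t-1}-4E_t}{10}.$$

Give weight one to the claim column of $u$ and weight $4^{t-1}$ to $Q_t$. These choices do not depend on $z$. The weighted sum of the losses telescopes:

$$\frac1{10}\Big(2\mu-E_0+\sum_{t=1}^d4^{t-1}(E_{t-1}-4E_t)\Big)=\frac{2\mu-4^dE_d}{10}=\frac\mu5.$$

The total weight is at most $4^d$. After normalizing, we have a distribution on $B(y)$ that forces a loss of at least

$$\frac{\mu}{5\cdot4^d}=\frac1{5(16q)^{d/2}}\ge16\epsilon=\eta.$$

Thus $\mathbf G$ encodes set intersection.

For the sizes, $K\le N\le\epsilon^{-2}$ and $m_0\le K+dN2^{q/8}\le\epsilon^{-3}$. The right sides in Eq. (2) are $O(\epsilon^{-9})$ and $O(\epsilon^{-4})$, so Lemma 2 applies. Finally, $d\le2\log(1/\epsilon)/\log\log(1/\epsilon)$. For small $\epsilon$ this gives

$$K=(16q)^d\,2^{-7d}\ge\frac{(80\epsilon)^{-2}}{16q}\,\epsilon^{14/\log\log(1/\epsilon)}\ge\epsilon^{-2+15/\log\log(1/\epsilon)}.\qquad∎$$

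**Corollary 6** *For every $\delta\in(0,1)$, all sufficiently large $n$, and $n^{-1/10}\le\epsilon\le2^{-11}$,*

$$R(n,n,\epsilon)\ge(\log n/\epsilon)^{2-\delta}.$$

**Proof:** Let $k=\lceil4/\delta\rceil$. If $\epsilon\ge(\log n)^{-k}$, apply Theorem 4. Otherwise $\log n<\epsilon^{-1/k}$, so the right side is at most $\epsilon^{-2+\delta/2}$. In this case $\epsilon$ tends to zero as $n$ grows, and Theorem 5 gives the bound. ∎

## 4 REPEATED PLAY AND BOOSTING

We return to the settings considered by Freund and Schapire. In this section $k$ is any fixed positive integer, and constants may depend on it.

### 4.1 REPEATED PLAY

Algorithm LW keeps the learner's average expected loss below the value plus $\Delta_T$ [10, Corollary 3]. This leaves room for faster convergence when the opponent cooperates. Daskalakis, Deckelbaum and Kim [7] showed that two players who observe exact expected loss vectors can converge at rate $1/T$, up to logarithmic factors.

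Suppose instead that on round $t$ the players choose $i_t\in A$ and $j_t\in B$, and that each sees only the other's move. They may follow any rules agreed on in advance, including rules that use moves as signals.

**Corollary 7** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $T$ with $\log n\le T\le(\log n)^k$. There is an $n\times n$ 0/1 matrix such that, for any randomized rules of play, some pair of menus gives*

$$\Big|\frac1T\sum_{t=1}^T\mathbf M(i_t,j_t)-v(A,B)\Big|\ge c\sqrt{\frac{\log n}{T}}$$

*with probability greater than $1/3$.*

**Proof:** Let $\epsilon$ be the right side. For $c\le2^{-11}$ and large $n$, it lies in the range of Theorem 4. Take a matrix attaining $R(n,n,\epsilon)$. If the statement failed, the players could solve the gap problem by playing $T$ rounds and comparing the average loss with $1/2$. This costs at most $2T\lceil\log n\rceil$ bits. Theorem 4 requires $\Omega(T\log n/c^2)$ bits, a contradiction for small $c$. ∎

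Thus, over these horizons, cooperation does not improve the order of $\Delta_T$ in Eq. (1).

### 4.2 BEST RESPONSES

Consider an algorithm that knows $\mathbf M$ but not the menus. It may submit any distribution over rows and receive an exact best response from $B$. It may also submit any distribution over columns and receive an exact best response from $A$. Ties are broken by least index.

**Corollary 8** *For large $n$ and $(\log n)^{-k}\le\epsilon\le2^{-11}$, the worst-case number of calls needed to estimate the value of an $n\times n$ game with error less than $\epsilon$ is $\Theta(\log n/\epsilon^2)$. This holds for deterministic algorithms and for randomized algorithms that succeed with probability $2/3$.*

**Proof:** Both players can simulate the algorithm using shared random bits. Each call then costs $\lceil\log n\rceil$ bits, so Theorem 4 gives the lower bound. For the upper bound, each step of Fig. 1 needs one call, and the protocol of Theorem 1 takes $O(\log n/\epsilon^2)$ steps. ∎

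The same lower bound holds for arbitrary questions to either player, provided that each answer has $O(\log n)$ bits.

Longer answers behave differently. Karmarkar, O'Carroll and Sidford [17] solve games with about $\epsilon^{-2/3}$ exact matrix-vector products, and Wu and Fang [23] show that this is nearly optimal even with randomization. Hazan and Koren [13] prove a lower bound with best-response oracles in a different model, where the matrix is unknown and reading its entries is charged for.

### 4.3 BOOSTING

Let $\mathbf M$ be the mistake matrix of a hypothesis space $\mathcal H$ on an instance space $X$. Its entry is 1 when the hypothesis disagrees with the target on the instance. Every 0/1 matrix arises in this way, with the target identically zero.

Suppose that the weak learner can use the hypotheses in $A\subseteq\mathcal H$, and that the booster holds a sample $B\subseteq X$. By the minmax theorem, $v(A,B)\le1/2-\gamma$ exactly when every distribution on $B$ admits a hypothesis in $A$ with error at most $1/2-\gamma$. This is the condition of $\gamma$-weak learnability. On the other hand, $v(A,B)\ge1/2+\gamma$ means that some distribution on $B$ gives every hypothesis in $A$ error at least $1/2+\gamma$.

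**Corollary 9** *Suppose that $n=\min(|\mathcal H|,|X|)$, $m=\max(|\mathcal H|,|X|)$ and $\epsilon=\gamma$ satisfy the conditions of Theorem 4. Then the worst-case number of bits that the booster and the weak learner must exchange to distinguish these two cases, with or without randomization, is*

$$\Theta\!\left(\frac{\log|\mathcal H|\,\log|X|}{\gamma^2}\right).$$

**Proof:** This is the $\gamma$-gap problem. Apply Theorems 1 and 4, passing to the dual game if $|\mathcal H|>|X|$. ∎

The booster of [10] outputs a majority of $O(\log|X|/\gamma^2)$ hypotheses, each named by $\log|\mathcal H|$ bits. So, in this range, finding out whether boosting can succeed takes as many bits as writing down its result.

## 5 SUMMARY

The product of the number of rounds of LW and the length of a move is unchanged, up to a constant factor, by the duality between on-line prediction and boosting. We have shown that this product always suffices for approximating the value of a game with private menus. It is also necessary for deterministic protocols in the range of Theorem 3, and for randomized protocols in the range of Theorem 4.

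For randomized protocols at higher accuracy, Theorem 5 and Corollary 6 determine the exponent of $1/\epsilon$ but leave a factor of $\epsilon^{-o(1)}$. In our proof this factor comes from the rate and distance of the tensor code. We do not know whether it can be removed.

## A PROOF OF LEMMA 2

Draw rows $z^{1},\dots,z^{n_0}$ independently and uniformly from $\{-1,+1\}^N$, where

$$n_0=\left\lceil\frac{256\,\Lambda^2(K+\log m_0)}{\eta^2}\right\rceil.$$

Fix a pair with $F(x,y)=0$. Let $P$ be the distribution given by (E0), and put $W(z)=2^NP(z)\in[0,\Lambda]$. For $j\in B(y)$, the variables

$$Y_i=W(z^i)\big(\mathbf G(z^i,j)-\eta/4\big)$$

are independent and lie in $[-2\Lambda,2\Lambda]$. Their mean is $\mathbf G(P,j)-\eta/4\le-\eta/4$. By Hoeffding's inequality,

$$\Pr\Big[\sum_iY_i\ge0\Big]\le\exp\Big(-\frac{n_0\eta^2}{128\Lambda^2}\Big)\le e^{-2(K+\log m_0)}<\frac1{4^Km_0}.$$

There are at most $4^Km_0$ triples $(x,y,j)$. So we can fix a sample for which all these sums are negative.

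Keep only the sampled rows, with repetitions, and restrict each menu $A(x)$ to them. If $F(x,y)=0$, the weights $W(z^i)$ are not all zero, and they vanish outside $A(x)$. After normalization they form a strategy on the restricted menu whose loss is less than $\eta/4$ against every column of $B(y)$. In particular, every restricted menu is nonempty. If $F(x,y)=1$, then (E1) still holds. Thus the value is at most $\eta/4$ in the first case and at least $\eta$ in the second.

Next replace each entry $g$ by $\frac12+\frac14\big(g-\frac{5\eta}{8}\big)$, which lies in $[0,1]$. The two bounds on the value become $\frac12-\frac{3\eta}{32}$ and $\frac12+\frac{3\eta}{32}$. Let $t=\lceil16/\eta\rceil\le17/\eta$, and round each entry to the nearest multiple of $1/t$. This changes every value by at most $\eta/32$. Since $\eta/16=\epsilon$, the value is now at most $\frac12-\epsilon$ when $F=0$ and at least $\frac12+\epsilon$ when $F=1$.

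Finally, replace each row and each column by $t$ copies. Replace an entry $s/t$ by a $t\times t$ circulant 0/1 block with exactly $s$ ones in each row and column. A menu contains all copies of its former members. Either player can spread a mixed strategy evenly over the copies, and it then obtains its former loss against every copy of an opposing move. So all values are unchanged.

The resulting 0/1 matrix has $n_0t\le n$ rows and $m_0t\le m$ columns, by Eq. (2). Pad it to size $n\times m$ with rows and columns that belong to no menu. Each player can form its menu without communication, so any protocol for the $\epsilon$-gap problem on this matrix computes $F$ at the same cost. ∎
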